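\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bone}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\cD}{\longrightarrow}}
\newcommand{\distre}{\stackrel{\cD}{=}}
\newcommand{\as}{\stackrel{{\mathrm{a.s.}}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
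\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Limit laws for Gini and Bajraktarevi\'c means\\[1mm]
 without moment conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider Gini means with two distinct parameters of positive independent
identically distributed (i.i.d.) random variables. We prove that such a mean can
be rescaled to converge in distribution to a positive random variable if and only
if both of its power sums can. Every non-degenerate limit law under an affine
normalization is either stable with index in $[1,2]$, or is of the type of a power
of an explicit ratio of positive stable random variables. For Bajraktarevi\'c means
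on an open interval with a locally bounded weight function, we find necessary and
sufficient conditions for convergence in distribution inside the interval. Up to
an explicit change of variable, the only non-degenerate limits are the Lamperti and
the Cauchy laws. The main tool is a converse limit theorem for the ratio of two
independent subordinators under an arbitrary deterministic scaling.
\end{abstract}

\section{Introduction}

For arithmetic means of i.i.d.\ random variables, the law of large numbers and the
central limit theorem belong to a complete theory, which tells us what limit laws
are possible and which distributions are attracted to them. For other means, the
known results mostly give sufficient conditions. De Carvalho \cite{Car} treated
quasi arithmetic means, Barczy and Burai \cite{BarBur} Bajraktarevi\'c, Gini and
Cauchy quotient means, and Barczy and P\'ales \cite{BarPal} deviation means, all
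under moment assumptions. Here we study the converse problem: we assume only that
a limit law exists, and we ask what it can be and what it says about the
observations.

We answer this for Gini means with distinct parameters under arbitrary scaling and
centering, see Theorems \ref{Thm_Gini} and \ref{Thm_affine}. For Bajraktarevi\'c
means with a locally bounded weight function, we answer it for the means
themselves, see Theorems \ref{Thm_Lamperti} and \ref{Thm_Cauchy}. For arbitrary
measurable weight functions there is no such classification, but we give an
analytic criterion for convergence when the generator is bounded on at least one
side, see Theorem \ref{Thm_general}. The central step is Theorem \ref{Thm_ratio},
by which irregularities of two independent subordinators can never cancel in their
ratio.

We write $\NN$ and $\RR$ for the positive integers and the real numbers. The
symbols $\as$, $\stoch$, $\distr$ and $\distre$ stand for almost sure convergence,
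convergence in probability, convergence in distribution and equality in
distribution. A random variable is called positive if its values lie in
$(0,\infty)$. Ratios may be defined arbitrarily on events whose probability tends
to zero. By $A\asymp B$ we mean that $A/B$ lies between two positive constants. A
subordinator $U$ is a non-decreasing L\'evy process, and its Laplace exponent
$\psi$ is given by $\EE(\ee^{-\lambda U(t)})=\ee^{-t\psi(\lambda)}$. Subordinators
are not killed unless we say so.

\begin{Def}[Bajraktarevi\'c mean]
Let $I\subset\RR$ be a non-empty open interval, let $f:I\to\RR$ be continuous and
strictly increasing, and let $p:I\to(0,\infty)$ be Borel measurable. For $n\in\NN$
and $x_1,\ldots,x_n\in I$, put
\[
 B_n^{f,p}(x_1,\ldots,x_n):=
 f^{-1}\left(\frac{\sum_{i=1}^n p(x_i)f(x_i)}{\sum_{i=1}^n p(x_i)}\right).
\]
We call $f$ the generator and $p$ the weight function. We say that $p$ is locally
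bounded if it is bounded on each compact subset of $I$.
\end{Def}

These means were introduced in \cite{Baj}. Decreasing generators give nothing new,
because $f$ and $-f$ lead to the same mean. When $f$ and $p$ are power functions on
$(0,\infty)$, one obtains the following homogeneous means.

\begin{Def}[Gini mean]
For real numbers $r\ne s$, $n\in\NN$ and $x_1,\ldots,x_n>0$, put
\[
 G_n^{r,s}(x_1,\ldots,x_n):=
 \left(\frac{x_1^r+\cdots+x_n^r}{x_1^s+\cdots+x_n^s}\right)^{\frac{1}{r-s}}.
\]
\end{Def}

Our starting point is the next result, \cite[Theorem 2.1]{BarBur}. It was first
proved for closed $f(I)$, a restriction removed in \cite{BarPal}.

\begin{Thm}[Barczy and Burai (2022)]\label{Thm_BB}
Let $(\xi_n)_{n\in\NN}$ be i.i.d.\ with values in $I$, and let $p(\xi_1)$ and
$p(\xi_1)f(\xi_1)$ be square integrable. Put
$b:=f^{-1}\big(\EE(p(\xi_1)f(\xi_1))/\EE(p(\xi_1))\big)$, and suppose that $f'(b)$
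exists and is not zero. Then $B_n^{f,p}(\xi_1,\ldots,\xi_n)\as b$ and
\[
 \sqrt n\,\big(B_n^{f,p}(\xi_1,\ldots,\xi_n)-b\big)\distr
 \cN\left(0,\frac{\EE\big(p(\xi_1)^2(f(\xi_1)-f(b))^2\big)}
                 {\big(f'(b)\EE(p(\xi_1))\big)^2}\right)
 \qquad\text{as \ $n\to\infty$.}
\]
\end{Thm}

The role of the moment conditions will be taken over by the following classes.

\begin{Def}
For a non-negative random variable $\zeta$ with $\PP(\zeta>0)>0$, let
$\ell_\zeta(x):=\EE(\min(\zeta,x))$, $x>0$. For $\alpha\in(0,1]$, we write
$\zeta\in\cA(\alpha)$ if $\ell_\zeta$ is regularly varying at infinity with index
$1-\alpha$.
\end{Def}

For $\alpha<1$ this means that $\PP(\zeta>x)$ is regularly varying with index
$-\alpha$, while $\cA(1)$ contains, among others, all integrable $\zeta$. Let
$S_\alpha$ be a positive stable random variable with
$\EE(\ee^{-\lambda S_\alpha})=\ee^{-\lambda^\alpha}$, so that $S_1=1$. Then
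$\cA(\alpha)$ consists of those $\zeta$ whose i.i.d.\ sums can be rescaled to
converge to $S_\alpha$, see Theorem \ref{Thm_classical}. By $S'_\beta$ we denote a
copy of $S_\beta$ independent of $S_\alpha$. For $\alpha<1$, the ratio
$S_\alpha/S'_\alpha$ has the Lamperti law, with density
\[
 \frac{\sin(\pi\alpha)}{\pi}\cdot
 \frac{x^{\alpha-1}}{x^{2\alpha}+2x^\alpha\cos(\pi\alpha)+1},\qquad x>0.
\]

Let us describe the closest earlier work. It is well known that regular variation
is \emph{sufficient} for the convergence of ratios of power sums, see Logan et al.\
\cite{LMRS}, LePage et al.\ \cite{LWZ}, Ladoucette and Teugels \cite{LadTeu} and,
for time series, Matsui et al.\ \cite{MMW}. Our contribution concerns necessity.

Converse theorems are known for Student's statistic (Gin\'e et al.\ \cite{GGM},
Chistyakov and G\"otze \cite{ChiGot}) and for ratios formed from the jumps of one
subordinator (Kevei and Mason \cite{KevMas1}). Breiman \cite{Bre} raised the
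converse problem for weighted averages $\sum X_iY_i/\sum Y_i$ in which the weights
$Y_i$ are independent of the marks $X_i$. It was solved for large classes of marks
by Mason and Zinn \cite{MasZin} and Kevei and Mason \cite{KevMas2}. Pavlenkov
\cite{Pav} gives subsequential versions, and reports on a preprint of Lenzi that
treats all integrable marks. Lamperti \cite{Lam} characterized the limit laws of
occupation times. In terms of two subordinators, this amounts to observing them
when their sum passes a given level.

Our problem differs from these in two ways. First, the weight $p(\xi_i)$ is a
function of the mark $f(\xi_i)$, so the two ends of $I$ contribute two tails which
are a priori unrelated. Second, the statistics just listed need no deterministic
normalization, whereas for Gini means the normalizing sequence is a further
unknown. In this respect our results are closer in spirit to de Haan's work
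\cite{Haa} on the sample range. The use of compactness together with Wiener's
theorem follows the tradition of Mercerian theorems, see \cite[Chapter 5]{BGT}. In
our case, however, the convolution kernel is itself unknown, and the required
information on its Fourier transform has to be extracted from the assumed
convergence.

The results are stated in Section \ref{Sec_results} and proved in Section
\ref{Sec_proofs}. Appendix \ref{App_tools} collects the classical theorems that we
use, and Appendix \ref{App_lemma} contains the proof of a lemma on subsequential
limits.

\section{Results}\label{Sec_results}

We begin with ratios of independent subordinators. No regularity of the scaling
function is assumed.

\begin{Thm}\label{Thm_ratio}
Let $U$ and $V$ be independent subordinators, neither identically zero, with
Laplace exponents $\psi_1$ and $\psi_2$. There exist a function
$a:(0,\infty)\to(0,\infty)$ and a positive random variable $W$ such that
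\begin{equation}\label{ratio}
 \frac{U(t)}{a(t)V(t)}\distr W\qquad\text{as \ $t\to\infty$}
\end{equation}
if and only if $\psi_1$ and $\psi_2$ are regularly varying at zero with some
indices $\alpha,\beta\in(0,1]$. In this case $W\distre cS_\alpha/S'_\beta$ for some
$c>0$.
\end{Thm}

We turn to Gini means. Let $(\xi_n)_{n\in\NN}$ be positive i.i.d.\ random
variables, let $r\neq s$, and write $G_n:=G_n^{r,s}(\xi_1,\ldots,\xi_n)$. As
$G_n^{r,s}=G_n^{s,r}$, we may and do assume that
\[
 \text{either}\quad r\geq0\geq s,\qquad\text{or}\quad
 s\neq0\ \text{ and }\ k:=r/s>1 .
\]
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on
$(0,\infty)$.

\begin{Thm}\label{Thm_Gini}
There exist constants $a_n>0$ such that $G_n/a_n$ converges in distribution to a
positive random variable $W$ if and only if $\xi_1^r\in\cA(\alpha)$ and
$\xi_1^s\in\cA(\beta)$ for some $\alpha,\beta\in(0,1]$. In this case, for some
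$c>0$,
\[
 W^{r-s}\distre
 \begin{cases}
  c\,S_\alpha/S'_\beta & \text{if \ $r\geq0\geq s$ \ or \ $\beta=1$,}\\[2mm]
  c\,\sum_{i=1}^\infty\Gamma_i^{-k/\beta}\Big/\sum_{i=1}^\infty\Gamma_i^{-1/\beta}
     & \text{if \ $k>1$ \ and \ $\beta<1$.}
 \end{cases}
\]
In particular, $W$ is constant if and only if $\alpha=\beta=1$.
\end{Thm}

The next theorem shows that centering adds only stable laws to this list.

\begin{Thm}\label{Thm_affine}
Suppose that
\begin{equation}\label{affine}
 \frac{G_n-b_n}{a_n}\distr Z\qquad\text{as \ $n\to\infty$,}
\end{equation}
where $a_n>0$, $b_n\in\RR$, and $Z$ is a non-degenerate real random variable. Then
exactly one of the following holds.
\begin{itemize}
 \item[(i)] The sequence $b_n/a_n$ has a finite limit $\nu$, the random variable
  $Z+\nu$ is positive, and $G_n/a_n\distr Z+\nu$. Thus Theorem \ref{Thm_Gini}
  applies with $\min(\alpha,\beta)<1$.
 \item[(ii)] We have $b_n/a_n\to\infty$, both $\xi_1^r$ and $\xi_1^s$ belong to
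  $\cA(1)$, and $Z$ is stable with index in $[1,2]$.
\end{itemize}
Moreover, if $b_n/a_n\to\infty$ and $c_n^{-1}\sum_{i=1}^n\xi_i^s\stoch1$, then
\eqref{affine} is equivalent to
\begin{equation}\label{linear}
 \frac{1}{(r-s)a_nb_n^{r-s-1}c_n}\sum_{i=1}^n\big(\xi_i^r-b_n^{r-s}\xi_i^s\big)
 \distr Z\qquad\text{as \ $n\to\infty$.}
\end{equation}
\end{Thm}

\begin{Rem}
(i). The summands in \eqref{linear} are i.i.d.\ for each $n$. Hence in case (ii),
which includes the normal limit of Theorem \ref{Thm_BB}, convergence is decided by
the classical criteria for triangular arrays.

(ii). The limiting Gini means with $r=s$ are not covered by Theorems
\ref{Thm_Gini} and \ref{Thm_affine}, and they do have other limit laws. For
instance, if $\ln(\xi_1)$ has a Cauchy law, then the geometric mean has the law of
$\xi_1$ for every $n$.
\proofend
\end{Rem}

Next we consider general Bajraktarevi\'c means. Let $(\xi_n)_{n\in\NN}$ be i.i.d.\
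with values in $I$, and write $B_n:=B_n^{f,p}(\xi_1,\ldots,\xi_n)$ and
$f(I)=(f_-,f_+)$. The answer depends on whether $f(I)$ is the whole line. If
$f(I)\ne\RR$, put
\[
 u:=\begin{cases}p\cdot(f-f_-)&\text{if $f_->-\infty$,}\\
                 p&\text{if $f_-=-\infty$,}\end{cases}
 \qquad
 v:=\begin{cases}p\cdot(f_+-f)&\text{if $f_+<\infty$,}\\
                 p&\text{if $f_+=\infty$,}\end{cases}
\]
and $w:=u+v$, $h:=u/v$. Then $h$ is an increasing homeomorphism of $I$ onto
$(0,\infty)$, and
\begin{equation}\label{canonical}
 h(B_n)=\frac{\sum_{i=1}^nu(\xi_i)}{\sum_{i=1}^nv(\xi_i)},\qquad
 T_n:=\frac{h(B_n)}{1+h(B_n)}=\frac{\sum_{i=1}^nu(\xi_i)}{\sum_{i=1}^nw(\xi_i)}.
\end{equation}
Let $w_+:=w(\xi_1)\bone_{\{h(\xi_1)>1\}}$ and
$w_-:=w(\xi_1)\bone_{\{h(\xi_1)\leq1\}}$.

\begin{Thm}\label{Thm_Lamperti}
Let $p$ be locally bounded and $f(I)\neq\RR$. Then $B_n$ converges in distribution
to an $I$-valued random variable if and only if one of the following holds:
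\begin{itemize}
 \item[(i)] $\EE(w(\xi_1))<\infty$;
 \item[(ii)] $\EE(w(\xi_1))=\infty$, both $w_+$ and $w_-$ belong to $\cA(\alpha)$
  for some $\alpha\in(0,1]$, and $\ell_{w_+}(x)/\ell_{w_-}(x)\to q\in(0,\infty)$ as
  $x\to\infty$.
\end{itemize}
In case (i), $h(B_n)\as\EE(u(\xi_1))/\EE(v(\xi_1))$. In case (ii),
$h(B_n)\distr q^{1/\alpha}S_\alpha/S'_\alpha$.
\end{Thm}

\begin{Thm}\label{Thm_Cauchy}
Let $p$ be locally bounded and $f(I)=\RR$. Put $\eta:=p(\xi_1)f(\xi_1)$ and
$\ell:=\ell_{p(\xi_1)}$. Then $B_n$ converges in distribution to an $I$-valued
random variable if and only if $p(\xi_1)\in\cA(1)$ and there are $\sigma\geq0$ and
$m\in\RR$ such that, as $x\to\infty$,
\begin{equation}\label{Cauchy_cond}
 \frac{x\PP(\eta>x)}{\ell(x)}\to\frac\sigma\pi,\qquad
 \frac{x\PP(\eta<-x)}{\ell(x)}\to\frac\sigma\pi,\qquad
 \frac{\EE(\eta\bone_{\{|\eta|\leq x\}})}{\ell(x)}\to m .
\end{equation}
In this case $f(B_n)\distr m+\sigma C$, where $C$ has the standard Cauchy law.
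\end{Thm}

When the limit is a constant, the fluctuations around it are restricted as well.

\begin{Cor}\label{Cor_stable}
Let $p$ be locally bounded, and let $B_n$ converge in probability to a point of
$I$. If $(f(B_n)-b_n)/a_n\distr Z$ with $a_n>0$, $b_n\in\RR$ and a non-degenerate
$Z$, then $Z$ is stable with index in $[1,2]$.
\end{Cor}

\begin{Rem}
Without local boundedness, every law $\mu$ on $[0,1]$ is the limit law of some
Bajraktarevi\'c mean. Take $I=(0,1)$, $f(x)=x$, and distinct points $x_j\in I$ with
$n^{-1}\sum_{j=1}^n\delta_{x_j}\to\mu$ weakly. Let $p(x_j):=2^j$, $p:=1$ elsewhere,
and $\PP(\xi_1=x_j):=1/(j(j+1))$. Let $J_n$ be the largest index among the first
$n$ observations. Its distance from the second largest one is of order $n$, so
$B_n-x_{J_n}\stoch0$. Further, $n\PP(J_n=\lfloor ny\rfloor)$ converges to the
density $y^{-2}\ee^{-1/y}$ locally uniformly in $y>0$. Hence the law of $x_{J_n}$
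converges to $\mu$.
\proofend
\end{Rem}

Convergence can nevertheless be characterized for arbitrary weight functions. For
$f(I)\ne\RR$ and $z\geq0$, let
\[
 \chi_z(\lambda):=\EE\big(1-\ee^{-\lambda(w(\xi_1)+zu(\xi_1))}\big),
 \qquad\lambda>0 .
\]
This is an increasing homeomorphism of $(0,\infty)$ onto $(0,1)$.

\begin{Thm}\label{Thm_general}
Let $f(I)\neq\RR$, and let $p$ be any Borel measurable weight function. The
sequence $T_n$ in \eqref{canonical} converges in distribution to a $[0,1]$-valued
random variable $T$ if and only if
\[
 L(z):=\lim_{x\downarrow0}\frac1x\int_0^x
       \ln\left(\frac{\chi_0^{-1}(y)}{\chi_z^{-1}(y)}\right)\dd y
\]
exists for every $z>0$. The law of $T$ is then determined by
$\EE(\ln(1+zT))=L(z)$, $z>0$.
\end{Thm}

The logarithmic transform appearing here is familiar from the theory of Dirichlet
means, see Cifarelli and Regazzini \cite{CifReg}.

\section{Proofs}\label{Sec_proofs}

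We often use the convergence of types theorem, also in the following multiplicative
form, which allows constant limits: if $W_n$ and $c_nW_n$ both converge in
distribution to positive random variables, then $c_n$ converges to a positive
number.

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_ratio}.}
For large $t$, put $b_j(t):=1/\psi_j^{-1}(1/t)$, $j=1,2$. Under regular variation
we have $U(t)/b_1(t)\distr S_\alpha$ and $V(t)/b_2(t)\distr S_\beta$. This gives
sufficiency and the form of $W$. From now on we assume \eqref{ratio}.

\smallskip
Step 1. We construct a compact family of limits.
By \eqref{ratio} and independence, the difference of two independent copies of
$\ln(U(t))$ is tight as $t\to\infty$. Hence $U(t)$ divided by its median is tight
in $(0,\infty)$. Since $\EE(\ee^{-U(t)/b_1(t)})=\ee^{-1}$, the same holds for
$U(t)/b_1(t)$, and likewise for $V(t)/b_2(t)$. So there is $K>1$ with
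$t\psi_j(K/b_j(t))\geq2$ for large $t$, that is,
$\psi_j(K\lambda)\geq2\psi_j(\lambda)$ for small $\lambda$ and $j=1,2$.

The functions $t\psi_j(\cdot/b_j(t))$ are positive, increasing, concave and equal
to $1$ at $1$. They are therefore relatively compact for locally uniform
convergence on $(0,\infty)$. Let $\cF$ be the set of all limit points
$\Phi=(\Phi_1,\Phi_2)$ of these pairs of functions as $t\to\infty$. It is non-empty
and compact. With $\delta:=\ln(2)/\ln(K)$, every $\Phi\in\cF$ satisfies
\begin{equation}\label{growth}
 \Phi_j(1)=1,\qquad
 \frac{y^\delta}{2}\leq\frac{\Phi_j(xy)}{\Phi_j(x)}\leq y,
 \qquad x>0,\ y\geq1,\ j=1,2 .
\end{equation}
Thus $\Phi_1$ and $\Phi_2$ are increasing bijections of $(0,\infty)$, and they are
the Laplace exponents of independent subordinators $X^\Phi$ and $Y^\Phi$ which are
positive at positive times.

If $\Phi$ is the limit along $t_n$, then
$(U(t_n\tau)/b_1(t_n),V(t_n\tau)/b_2(t_n))\distr(X^\Phi_\tau,Y^\Phi_\tau)$ for each
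$\tau>0$. By \eqref{ratio} and convergence of types, there is a unique
$a_\Phi(\tau)>0$, depending continuously on $(\Phi,\tau)$, such that
\begin{equation}\label{same_law}
 X^\Phi_\tau/H^\Phi_\tau\distre W,\qquad\text{where}\quad
 H^\Phi_\tau:=a_\Phi(\tau)Y^\Phi_\tau .
\end{equation}
We have $\PP(Y^\Phi_\tau\leq\varepsilon)\leq\exp(1-\tau\Phi_2(1/\varepsilon))$. By
\eqref{growth}, for fixed $\tau$, each negative moment of $H^\Phi_\tau$ is
therefore bounded uniformly in $\Phi\in\cF$.

For $\Phi\in\cF$ and $\sigma>0$, define
\[
 d^\Phi_j(\sigma):=1/\Phi_j^{-1}(1/\sigma),\qquad
 \Phi^\sigma_j(x):=\sigma\Phi_j\big(x/d^\Phi_j(\sigma)\big),\qquad j=1,2 .
\]
If $\Phi$ is the limit along $t_n$, then $\Phi^\sigma$ is the limit along
$\sigma t_n$, so $\Phi^\sigma\in\cF$. The corresponding subordinators are
$X^\Phi_{\sigma\tau}/d^\Phi_1(\sigma)$ and $Y^\Phi_{\sigma\tau}/d^\Phi_2(\sigma)$,
$\tau\geq0$. Hence \eqref{same_law} gives
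\begin{equation}\label{H_scaling}
 H^\Phi_{\sigma\tau}\distre d^\Phi_1(\sigma)H^{\Phi^\sigma}_\tau .
\end{equation}

\smallskip
Step 2. We show that there are $\alpha,\beta\in(0,1]$ such that
\begin{equation}\label{power}
 \Phi_1(x)\asymp x^\alpha,\qquad\Phi_2(x)\asymp x^\beta,
 \qquad\text{uniformly in $x>0$ and $\Phi\in\cF$.}
\end{equation}
Let $\omega(\lambda):=\EE(1-\ee^{-\lambda W})$. Conditioning on $H^\Phi_\tau$ in
\eqref{same_law}, we get
\begin{equation}\label{omega}
 \omega(\lambda)=\EE\big(1-\exp(-\tau\Phi_1(\lambda/H^\Phi_\tau))\big),
 \qquad\lambda,\tau>0,\ \Phi\in\cF .
\end{equation}
Take $\tau=1$ and $\lambda\leq1$, so that $\Phi_1(\lambda)\leq1$. By concavity and
monotonicity of $\Phi_1$,
\[
 \tfrac12\EE\big(\min(1,1/H^\Phi_1)\big)\,\Phi_1(\lambda)\leq\omega(\lambda)
 \leq\EE\big(\max(1,1/H^\Phi_1)\big)\,\Phi_1(\lambda).
\]
Both expectations are positive continuous functions on the compact set $\cF$. So
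$\Phi_1(\lambda)\asymp\omega(\lambda)$ uniformly in $\lambda\leq1$ and
$\Phi\in\cF$. Applying this to $\Phi^\sigma$ with $\sigma=1/\Phi_1(x)$ yields
\begin{equation}\label{quasi}
 \Phi_1(\lambda x)/\Phi_1(x)\asymp\omega(\lambda),
 \qquad 0<\lambda\leq1,\ x>0,\ \Phi\in\cF .
\end{equation}
In particular, $\omega(\lambda x)\asymp\omega(\lambda)\omega(x)$ for
$\lambda,x\leq1$. Thus, for $g(y):=-\ln(\omega(\ee^{-y}))$, $y\geq0$, and a suitable
constant $C$, the function $g+C$ is subadditive and $g-C$ is superadditive. By
Fekete's lemma, $|g(y)-\alpha y|\leq C$ for some $\alpha$. Together with
\eqref{quasi}, this gives the first relation in \eqref{power}, and
$\alpha\in[\delta,1]$ by \eqref{growth}. The second relation follows by exchanging
$U$ and $V$.

\smallskip
Step 3. Fix $\Phi\in\cF$. We derive a linear equation for $\Phi_1$.
Choose $\sigma_n\downarrow0$ such that $\Phi^{\sigma_n}$ converges to some
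$\Psi\in\cF$. By \eqref{omega} and \eqref{H_scaling}, for $x,\tau>0$,
\[
 \frac{\omega(x\,d^\Phi_1(\sigma_n))}{\sigma_n}
 =\frac1{\sigma_n}\EE\Big(1-\exp\big(-\sigma_n\tau\,
      \Phi_1(x/H^{\Phi^{\sigma_n}}_\tau)\big)\Big)
 \to\tau\EE\big(\Phi_1(x/H^\Psi_\tau)\big).
\]
The passage to the limit is justified by $0\leq y-(1-\ee^{-y})\leq y^2/2$, by
$\Phi_1(y)\leq1+y$, and by the uniform bounds on negative moments. The left-hand
side does not involve $\tau$, so the limit does not depend on $\tau$.

Put $\varphi(y):=\ee^{-\alpha y}\Phi_1(\ee^y)$, $y\in\RR$. This function is
continuous, and it is bounded by \eqref{power}. Define finite measures on $\RR$ by
\[
 \mu_\tau(\dd y):=\tau\ee^{-\alpha y}\PP\big(\ln(H^\Psi_\tau)\in\dd y\big),
 \qquad\tau>0.
\]
Then what we have proved reads
\begin{equation}\label{convolution}
 \varphi*(\mu_\tau-\mu_1)=0,\qquad\tau>0 .
\end{equation}
The Fourier transform of $\mu_\tau$ is
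$\widehat\mu_\tau(\theta)=\tau\EE\big((H^\Psi_\tau)^{-\alpha-\ii\theta}\big)$,
$\theta\in\RR$.

\smallskip
Step 4. For $\Theta\in\cF$ and $\re z\geq0$, let
$M(\Theta,z):=\EE((H_1^\Theta)^{-z})$. This function is jointly continuous. We show
that
\begin{equation}\label{zero_free}
 M(\Theta,z)\neq0,\qquad\Theta\in\cF,\quad 0\leq\re z<\alpha .
\end{equation}
Let $E$ be a standard exponential random variable independent of everything else.
Since $\PP(E/Y^\Theta_\tau>\lambda)=\ee^{-\tau\Theta_2(\lambda)}$, we have the
well-known identity $E/Y^\Theta_\tau\distre\Theta_2^{-1}(E/\tau)$, and similarly
for $X^\Theta_\tau$. Taking powers gives
\begin{align*}
 \Gamma(1+z)\EE\big((Y^\Theta_\tau)^{-z}\big)
  &=\tau\int_0^\infty\ee^{-\tau y}\big(\Theta_2^{-1}(y)\big)^{z}\,\dd y,
  &&\re z\geq0,\\
 \Gamma(1-z)\EE\big((X^\Theta_\tau)^{z}\big)
  &=\tau\int_0^\infty\ee^{-\tau y}\big(\Theta_1^{-1}(y)\big)^{-z}\,\dd y,
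  &&0\leq\re z<\alpha .
\end{align*}
The integrals converge absolutely by \eqref{power}. For fixed $z$ in the stated
range, each of the two expectations is thus analytic in $\tau>0$, and it is not
identically zero, by the uniqueness theorem for Laplace transforms. So, for
$0\leq\re z<\alpha$, their product is non-zero for some $\tau$. By
\eqref{same_law},
\[
 \EE\big((X^\Theta_\tau)^z\big)\EE\big((H^\Theta_\tau)^{-z}\big)=\EE(W^z)
 \qquad\text{for all \ $\tau>0$.}
\]
Therefore $\EE(W^z)\ne0$, and the choice $\tau=1$ gives \eqref{zero_free}.

\smallskip
Step 5. We show that for each $\theta\neq0$ there is $\tau>0$ with
$\widehat\mu_\tau(\theta)\neq\widehat\mu_1(\theta)$.
Suppose instead that $\widehat\mu_\tau(\theta)=c$ for all $\tau>0$, and put
$z_0:=\alpha+\ii\theta$. We saw in Step 4 that $\EE((Y^\Psi_\tau)^{-z_0})$ is not
identically zero, so $c\ne0$. By \eqref{H_scaling},
\begin{equation}\label{winding}
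 M(\Psi^\tau,z_0)=c\,\tau^{-1}\big(d_1^\Psi(\tau)\big)^{\alpha+\ii\theta},
 \qquad\tau>0,
\end{equation}
and $d_1^\Psi(\tau)\asymp\tau^{1/\alpha}$ by \eqref{power}. Hence $M(\cdot,z_0)$
does not vanish on the closure $\cC$ of $\{\Psi^\tau:\tau>0\}$ in $\cF$.

In view of \eqref{zero_free}, the continuous function
$(\Theta,y)\mapsto M(\Theta,yz_0)$ has no zero on $\cC\times[0,1]$, and it equals
$1$ for $y=0$. By the homotopy lifting property, it has a continuous argument on
$\cC\times[0,1]$, which is bounded by compactness. Consequently, the left-hand side
of \eqref{winding} has a bounded continuous argument as a function of $\tau$. But
every continuous argument of the right-hand side equals
$\theta\ln(d_1^\Psi(\tau))$ plus a constant, which is unbounded. This is a
contradiction.

\smallskip
Step 6. By \eqref{convolution}, Step 5 and Theorem \ref{Thm_Wiener}, $\varphi$ is
constant. As $\Phi_1(1)=1$, we get $\Phi_1(x)=x^\alpha$. This holds for every
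$\Phi\in\cF$, so $\psi_1(\lambda x)/\psi_1(\lambda)\to x^\alpha$ as
$\lambda\downarrow0$. Exchanging $U$ and $V$ gives the statement for $\psi_2$.
\proofend

\medskip
To apply this theorem, we pass to continuous time. Let $N$ be a unit rate Poisson
process independent of $(\xi_n)_{n\in\NN}$. If $\Sigma_n$ are the partial sums of
positive i.i.d.\ random variables, then exchangeability gives
$\EE(1-\Sigma_m/\Sigma_n)=1-m/n$ for $m\leq n$. For such sums, independent of $N$,
it follows that
\begin{equation}\label{Poisson}
 \Sigma_{N(t)}/\Sigma_{\lfloor t\rfloor}\stoch1\qquad\text{as \ $t\to\infty$.}
\end{equation}

For the Gini means we use the following processes. If $r\geq0\geq s$, let
\[
 U(t):=\sum_{i=1}^{N(t)}\xi_i^r\bone_{\{\xi_i>1\}}
        +t\EE(\xi_1^r\bone_{\{\xi_1\leq1\}}),\qquad
 V(t):=\sum_{i=1}^{N(t)}\xi_i^s\bone_{\{\xi_i\leq1\}}
        +t\EE(\xi_1^s\bone_{\{\xi_1>1\}}).
\]
These are independent subordinators. If $k>1$, let $U(t):=\sum_{i=1}^{N(t)}\xi_i^r$
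and $V(t):=\sum_{i=1}^{N(t)}\xi_i^s$, and let $\psi$ be the Laplace exponent of
$V$. Then $U$ is the sum of the $k$-th powers of the jumps of $V$. In both cases,
\begin{equation}\label{UV}
 U(t)\Big/\sum_{i\leq t}\xi_i^r\stoch1,\qquad
 V(t)\Big/\sum_{i\leq t}\xi_i^s\stoch1\qquad\text{as \ $t\to\infty$.}
\end{equation}
This follows from \eqref{Poisson}, because replacing the bounded summands by their
means causes an error $o(t)$, while the power sums grow at least linearly. Put
$R(t):=U(t)/V(t)$, so that $R(t)/G_{\lfloor t\rfloor}^{r-s}\stoch1$.

A possibly killed subordinator with triplet $(\kappa,d,\Pi)$ is sent to $\infty$ at
rate $\kappa\geq0$, and its Laplace exponent is
$\kappa+d\lambda+\int_{(0,\infty)}(1-\ee^{-\lambda x})\,\Pi(\dd x)$. The next lemma
is proved in Appendix \ref{App_lemma}.

\begin{Lem}\label{Lem_sub}
Let $t_j\to\infty$ and $\rho_j>0$. Suppose that $R(t_j)/\rho_j$ converges in
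distribution in $[0,\infty]$ to a law which charges $(0,\infty)$. If
$r\geq0\geq s$, suppose also that this law does not charge $\infty$. Then, along a
subsequence, $R(t_j\tau)/\rho_j\distr Q_\tau$ in $[0,\infty]$ for all $\tau>0$,
where one of the following holds.
\begin{itemize}
 \item[(A)] $Q_\tau=X_\tau/Y_\tau$ with independent subordinators $X$ and $Y$, at
  most one of which is killed, and $Y_\tau>0$. If neither is killed, then
  $\big(U(t_j\tau)/(\rho_jc_j),V(t_j\tau)/c_j\big)\distr(X_\tau,Y_\tau)$ for some
  $c_j>0$. If $k>1$, then $Y_\tau=d\tau$ with a constant $d>0$.
 \item[(B)] $k>1$, and $t_j\psi(\lambda\rho_j^{-1/(k-1)})$ converges to the Laplace
  exponent of a possibly killed subordinator with triplet $(\kappa,d,\Pi)$,
  $\Pi\neq0$. We have $Q_\tau=\infty$ if it is killed by time $\tau$. Otherwise
  \[
   Q_\tau=\frac{\sum x^k}{d\tau+\sum x},
  \]
  where the sums run over its jumps $x$ up to time $\tau$, and $Q_\tau=0$ if there
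  are none.
\end{itemize}
\end{Lem}

We note three consequences of these formulas.
\begin{itemize}
 \item[(Q1)] Each of $0$ and $\infty$ is an atom of $Q_\tau$ either for all
  $\tau>0$ or for none.
 \item[(Q2)] $\PP(0<Q_\tau<\infty)=(1-\ee^{-\kappa_1\tau})\ee^{-\kappa_2\tau}$ for
  some $\kappa_1\in(0,\infty]$ and $\kappa_2\in[0,\infty)$. This is constant in
  $\tau$ only if it is identically $1$.
 \item[(Q3)] In case (B), $Q_\tau\leq\varepsilon^{k-1}$ if there is no killing and
  no jump exceeds $\varepsilon$, so the essential infimum of $Q_\tau$ is $0$. Hence,
  if some $Q_\tau$ is constant, then we are in case (A), and by independence both
  $X$ and $Y$ are deterministic.
\end{itemize}

\noindent{\bf Proof of Theorem \ref{Thm_Gini}.}
If $r\geq0\geq s$, then the assertion follows from \eqref{UV} and Theorems
\ref{Thm_ratio} and \ref{Thm_classical}. Let $k>1$. Sufficiency and the form of the
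limit follow from Slutsky's lemma if $\beta=1$, and from the series representation
of LePage et al.\ \cite{LWZ} if $\beta<1$ (see also Case 2 in Appendix
\ref{App_lemma}). In the latter case the limit is not constant, by (Q3).

For necessity, suppose that $R(t)/\rho(t)\distr Q$ for some $\rho(t)>0$ and a
positive $Q$. Take any $t_j\to\infty$, and apply Lemma \ref{Lem_sub} with
$\rho_j=\rho(t_j)$. By (Q1), every $Q_\tau$ is positive, and there is no killing.
By convergence of types, $Q_\tau\distre q(\tau)^{k-1}Q$ for some $q(\tau)>0$. In
case (A) we have $t_j\psi(\lambda/c_j)\to d\lambda$.

Consider case (B), and let $\overline F(x):=\PP(Q>x^{k-1})$. We claim that
\begin{equation}\label{small_time}
 \frac{\overline F(x/q(\tau))}{\tau}=\frac{\PP(Q_\tau>x^{k-1})}{\tau}
 \to\Pi((x,\infty))\qquad\text{as \ $\tau\downarrow0$}
\end{equation}
for all $x>0$ with $\Pi(\{x\})=0$. The event $\{Q_\tau>x^{k-1}\}$ requires a jump
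larger than $x$, which gives the upper bound. For the lower bound, let $y>x$, and
choose $\varepsilon>0$ with $y^k/(y+\varepsilon)>x^{k-1}$. The event occurs if
exactly one jump exceeds $y$, and the drift and the other jumps add up to at most
$\varepsilon$. This has probability $\tau\Pi((y,\infty))+o(\tau)$. Letting
$y\downarrow x$ proves \eqref{small_time}.

Since $Q_\tau\stoch0$, we have $q(\tau)\to0$ as $\tau\downarrow0$. By
\eqref{small_time} with $\tau=1/n$ and Theorem \ref{Thm_Feller}, $\overline F$ is
regularly varying with some index $-\beta$, and $\Pi((x,\infty))=cx^{-\beta}$ with
$c>0$. Here $\beta$ depends only on the law of $Q$, and $0<\beta<1$ because $\Pi$
is the L\'evy measure of a subordinator.

Next, $\overline F(1/q(\tau))\sim c\tau$ implies
$\ln(q(\tau))/\ln(\tau)\to1/\beta$ as $\tau\downarrow0$. If $d>0$, then, by the
scaling property of $\Pi$, the variable $\tau^{1-k/\beta}Q_\tau$ converges in
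distribution to a positive random variable as $\tau\downarrow0$. This would give
$(k-1)/\beta=k/\beta-1$, that is, $\beta=1$. So $d=0$, and the limiting Laplace
exponent in (B) is a multiple of $\lambda^\beta$.

Taking $t_j=1/\psi(\lambda_j)$, we conclude that each sequence
$\lambda_j\downarrow0$ has a subsequence along which
$\psi(\lambda_jx)/\psi(\lambda_j)$ converges either to $x$ or to $x^\beta$, with
one fixed $\beta<1$. The limit points of the continuous function
$\psi(2\lambda)/\psi(\lambda)$ as $\lambda\downarrow0$ form an interval, so only
one of these alternatives occurs.

If it is the second one, then $\xi_1^s\in\cA(\beta)$, and hence
$\xi_1^r\in\cA(\beta/k)$. If it is the first one, then $\xi_1^s\in\cA(1)$, so
$V(t)/c(t)\stoch1$ for some $c(t)>0$. Then $U(t)/(\rho(t)c(t))\distr Q$, and Theorem
\ref{Thm_classical} gives $\xi_1^r\in\cA(\alpha)$ for some $\alpha\in(0,1]$.
\proofend

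\medskip
\noindent{\bf Proof of Theorem \ref{Thm_affine}.}
Put $\nu_n:=b_n/a_n$. Since $(G_n-b_n)/a_n>-\nu_n$, the sequence $\nu_n$ is bounded
below. Along any subsequence on which $\nu_n\to\infty$, the Delta method shows that
\eqref{affine} is equivalent to
\begin{equation}\label{delta}
 \frac{\nu_n}{r-s}\left(\frac{G_n^{r-s}}{b_n^{r-s}}-1\right)
 =\frac{\sum_{i=1}^n(\xi_i^r-b_n^{r-s}\xi_i^s)}
       {(r-s)a_nb_n^{r-s-1}\sum_{i=1}^n\xi_i^s}\distr Z .
\end{equation}
With Slutsky's lemma, this proves the last assertion of the theorem.

\smallskip
Step 1. Suppose that $\nu_n$ is unbounded. Choose $n_j\to\infty$ such that
$\nu_{n_j}=\max_{n\leq n_j}\nu_n\to\infty$. Then $R(n_j)/\rho_j\stoch1$ for
$\rho_j:=b_{n_j}^{r-s}$. By Lemma \ref{Lem_sub}, (Q3) and \eqref{UV}, after passing
to a subsequence, there are $c_j>0$ with
$c_j^{-1}\sum_{i\leq n_j\tau}\xi_i^s\stoch\tau$ for all $\tau>0$. By \eqref{delta},
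the sums
\[
 \frac{1}{(r-s)a_{n_j}b_{n_j}^{r-s-1}c_j}
 \sum_{i\leq n_j\tau}(\xi_i^r-\rho_j\xi_i^s)
\]
converge in distribution to $Z$ for $\tau=1$. Their summands are i.i.d.\ for each
$j$. Hence for every $\tau>0$ they converge to $L_\tau$, where $L$ is a L\'evy
process with $L_1\distre Z$. Using the Delta method again, we obtain
\[
 (G_{\lfloor n_j\tau\rfloor}-b_{n_j})/a_{n_j}\distr L_\tau/\tau .
\]

By \eqref{affine} and convergence of types, every $L_\tau$ is of the type of $Z$.
So $Z$ is stable, with index $\gamma$, say. Moreover,
$a_{\lfloor n_j\tau\rfloor}/a_{n_j}\to\tau^{1/\gamma-1}$ and
$b_{\lfloor n_j\tau\rfloor}-b_{n_j}=O(a_{n_j})=o(b_{n_j})$. It follows that
$\nu_{\lfloor n_j/2\rfloor}/\nu_{n_j}\to2^{1/\gamma-1}$, and the choice of $n_j$
forces $\gamma\geq1$.

A stable law with index $\gamma\geq1$ is not bounded below. Since
$(G_n-b_n)/a_n>-\nu_n$, the whole sequence $\nu_n$ tends to infinity. Hence
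$G_n/b_n\stoch1$, and Theorem \ref{Thm_Gini} gives $\xi_1^r,\xi_1^s\in\cA(1)$. This
is case (ii).

\smallskip
Step 2. Suppose that $\nu_n$ is bounded, and let $\nu_{n_j}\to\nu$. Then
$G_{n_j}/a_{n_j}\distr Z+\nu\geq0$. We show that $Z+\nu$ is positive.

Lemma \ref{Lem_sub} applies with $t_j=n_j$ and $\rho_j=a_{n_j}^{r-s}$. Along a
subsequence, it gives
$G_{\lfloor n_j\tau\rfloor}/a_{n_j}\distr W_\tau:=Q_\tau^{1/(r-s)}$. As
$W_1\distre Z+\nu$, every $W_\tau$ is finite by (Q1) and non-degenerate by (Q3).
Convergence of types yields
\begin{equation}\label{types}
 W_\tau\distre A(\tau)\big(Z+\nu(\tau)\big),\qquad A(\tau)>0,\qquad
 \nu(\tau):=\lim_{j\to\infty}\nu_{\lfloor n_j\tau\rfloor}.
\end{equation}
If $W_1$ had an atom at $0$, then so would every $W_\tau$. Its mass would be the
mass of $Z$ at its left endpoint, so it would not depend on $\tau$. This
contradicts (Q2). Thus every $W_\tau$ is positive, and there is no killing.

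\smallskip
Step 3. In the situation of Step 2, we show that the essential infimum of $W_1$ is
$0$. Suppose that it is positive.

If $r>s$, then $Q_1$ is bounded away from $0$. By (Q3) we are in case (A), and
necessarily $Y$ has no jumps and $X$ has a positive drift. Since $X_\tau/\tau$
tends to this drift in probability as $\tau\downarrow0$, the variable $Q_\tau$
tends to a positive constant.

If $r<s$, then $k>1$ and $Q_1$ is bounded. Case (A) is impossible, because a
subordinator which is bounded at time $1$ is deterministic. In case (B), $\Pi$ must
have bounded support, since a single large jump makes $Q_1$ large. By the law of
large numbers, $Q_\tau$ tends to the positive constant
$\int x^k\,\Pi(\dd x)/(d+\int x\,\Pi(\dd x))$ as $\tau\to\infty$.

In either case $W_\tau$ converges in probability to a positive constant. This is
incompatible with \eqref{types}, because $\nu(\tau)$ is bounded and $Z$ is
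non-degenerate. Hence $-\nu$ is the essential infimum of $Z$. So the bounded
sequence $\nu_n$ has only one limit point, and we are in case (i).
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_Lamperti}.}
If $\EE(w(\xi_1))<\infty$, apply the strong law of large numbers in
\eqref{canonical}. Let $\EE(w(\xi_1))=\infty$, and define
\[
 U(t):=\sum_{i=1}^{N(t)}w(\xi_i)\bone_{\{h(\xi_i)>1\}},\qquad
 V(t):=\sum_{i=1}^{N(t)}w(\xi_i)\bone_{\{h(\xi_i)\leq1\}}.
\]
These are independent subordinators with Laplace exponents
$\psi_1(\lambda)=\EE(1-\ee^{-\lambda w_+})$ and
$\psi_2(\lambda)=\EE(1-\ee^{-\lambda w_-})$.

For $\varepsilon\in(0,1)$, the function $w$ is bounded by some $K_\varepsilon$ on
the compact set $\{\varepsilon\leq h\leq1/\varepsilon\}$. Since $u/w=h/(1+h)$, it
follows that $|u-w\bone_{\{h>1\}}|\leq\varepsilon w+K_\varepsilon$ on $I$. As
$n^{-1}\sum_{i=1}^nw(\xi_i)\as\infty$, this and \eqref{Poisson} give
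\[
 T_{\lfloor t\rfloor}-\frac{U(t)}{U(t)+V(t)}\stoch0\qquad\text{as \ $t\to\infty$.}
\]
So $h(B_n)$ converges in distribution to a positive random variable if and only if
$U(t)/V(t)$ does, and the limits agree. In particular, neither $U$ nor $V$ can then
vanish identically.

By Theorem \ref{Thm_ratio} and convergence of types, this convergence holds if and
only if $\psi_1$ and $\psi_2$ are regularly varying with indices
$\alpha,\beta\in(0,1]$ and $\psi_2^{-1}(1/t)/\psi_1^{-1}(1/t)\to c\in(0,\infty)$.
The limit is then $cS_\alpha/S'_\beta$. Given regular variation, the last condition
is equivalent to $\alpha=\beta$ together with
$\psi_1(\lambda)/\psi_2(\lambda)\to c^\alpha$ as $\lambda\downarrow0$. By Theorem
\ref{Thm_classical}, this is condition (ii) with $q=c^\alpha$.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_Cauchy}.}
Put $\eta_i:=p(\xi_i)f(\xi_i)$ and $P_n:=\sum_{i=1}^np(\xi_i)$.

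\smallskip
Step 1. We show that tightness of $f(B_n)$ in $\RR$ implies $p(\xi_1)\in\cA(1)$.
This is clear if $p(\xi_1)$ is essentially bounded, so assume that it is not. Let
$\xi_n^*$ be the first of $\xi_1,\ldots,\xi_n$ with maximal weight. Then
$p(\xi_n^*)\as\infty$, and $|f(\xi_n^*)|\as\infty$ because $p$ is locally bounded
and $f(I)=\RR$.

Let $\epsilon_i$ be i.i.d., uniform on $\{0,1\}$ and independent of the
observations, and let $A_n:=\sum_{i=1}^n\epsilon_i\eta_i$. Conditioning on the
$\epsilon_i$, we get
\[
 \PP(|A_n|>KP_n)\leq\sup_{m\in\NN}\PP(|f(B_m)|>K),\qquad K>0 .
\]
Changing the $\epsilon_i$ attached to $\xi_n^*$ changes $A_n$ by
$\pm p(\xi_n^*)f(\xi_n^*)$. So, given the observations, we have
$|A_n|\geq p(\xi_n^*)|f(\xi_n^*)|/2$ with probability at least $1/2$. Therefore
\[
 \PP\big(p(\xi_n^*)|f(\xi_n^*)|>2KP_n\big)\leq2\sup_{m\in\NN}\PP(|f(B_m)|>K).
\]
Thus $|f(\xi_n^*)|\,p(\xi_n^*)/P_n$ is tight, and hence $p(\xi_n^*)/P_n\stoch0$. By
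Theorem \ref{Thm_classical}, $p(\xi_1)\in\cA(1)$.

\smallskip
Step 2. Let $p(\xi_1)\in\cA(1)$, and choose $c_n$ with $n\ell(c_n)=c_n$ for large
$n$. Then $P_n/c_n\stoch1$, and $c_n$ is regularly varying with index $1$. So
$f(B_n)\distr T$ if and only if $c_n^{-1}\sum_{i=1}^n\eta_i\distr T$. In that case
the sum of $j$ independent copies of $T$ is distributed as $jT$ for each $j\in\NN$.
Hence $T\distre m+\sigma C$ for some $m\in\RR$ and $\sigma\geq0$.

This law has L\'evy measure $\sigma\pi^{-1}x^{-2}\,\dd x$ and no Gaussian part. By
the criterion for convergence to an infinitely divisible law
\cite[Chapter 15]{Kal}, it is the limit if and only if
\[
 n\PP(\pm\eta>xc_n)\to\frac{\sigma}{\pi x}\quad(x>0),\qquad
 \frac n{c_n}\EE(\eta\bone_{\{|\eta|\leq c_n\}})\to m,
\]
and $\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}
nc_n^{-2}\EE(\eta^2\bone_{\{|\eta|\leq\varepsilon c_n\}})=0$. The displayed
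conditions are equivalent to \eqref{Cauchy_cond}, because $n/c_n=1/\ell(c_n)$,
$c_{n+1}/c_n\to1$, and $\ell$ is slowly varying. They imply the remaining
condition, since
$\EE(\eta^2\bone_{\{|\eta|\leq x\}})\leq2\int_0^xy\PP(|\eta|>y)\,\dd y=O(x\ell(x))$.
\proofend

\medskip
\noindent{\bf Proof of Corollary \ref{Cor_stable}.}
We first check that $p(\xi_1)\in\cA(1)$. For $f(I)=\RR$ this is part of Theorem
\ref{Thm_Cauchy}. Otherwise Theorem \ref{Thm_Lamperti} gives $w(\xi_1)\in\cA(1)$.
Since $p$ is a linear combination of $u$ and $v$ with non-negative coefficients,
$\sum_{i=1}^np(\xi_i)/\sum_{i=1}^nw(\xi_i)$ converges in probability to a positive
constant, and Theorem \ref{Thm_classical} applies.

With $c_n$ as in the previous proof, we get
$(a_nc_n)^{-1}\sum_{i=1}^np(\xi_i)(f(\xi_i)-b_n)\distr Z$. Splitting $jn$
observations into $j$ blocks yields
\[
 (f(B_{jn})-b_n)/a_n\distr(Z_1+\cdots+Z_j)/j,\qquad j\in\NN,
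\]
with independent copies $Z_i$ of $Z$. By convergence of types, $Z$ is stable with
some index $\gamma$, and $a_{2n}/a_n\to2^{1/\gamma-1}$. As $f(B_n)$ converges to a
constant, we have $a_n\to0$. Hence $\gamma\geq1$.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_general}.}
Fix $z>0$, and put $g(y):=\ln(\chi_0^{-1}(y)/\chi_z^{-1}(y))$, $y\in(0,1)$. From
$\chi_0(\lambda)\leq\chi_z(\lambda)\leq\chi_0((1+z)\lambda)$ we get
$0\leq g\leq\ln(1+z)$. Frullani's integral and Tonelli's theorem give
\begin{align*}
 \EE(\ln(1+zT_n))
 &=\int_0^\infty\big((1-\chi_0(\lambda))^n-(1-\chi_z(\lambda))^n\big)
     \frac{\dd\lambda}{\lambda}\\
 &=\int_0^\infty\int_{\chi_0(\lambda)}^{\chi_z(\lambda)}n(1-y)^{n-1}\,\dd y\,
     \frac{\dd\lambda}{\lambda}\\
 &=\int_0^1n(1-y)^{n-1}g(y)\,\dd y
  =n\int_0^\infty\ee^{-ny}g(1-\ee^{-y})\,\dd y .
\end{align*}
As $g$ is bounded, the last expression has a limit along the integers if and only
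if it has one along the reals. By Theorem \ref{Thm_Karamata}, this happens if and
only if $L(z)$ exists, and then the limit is $L(z)$.

A law on $[0,1]$ is determined by the function $z\mapsto\EE(\ln(1+zT))$, whose
Taylor coefficients at $0$ give its moments. Since the laws on $[0,1]$ form a
weakly compact set, $T_n$ converges in distribution if and only if
$\EE(\ln(1+zT_n))$ converges for all $z>0$.
\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{Classical results used in the proofs}\label{App_tools}

For the first theorem, see Feller \cite[Sections VII.7, XIII.5 and XIII.6]{Fel} and
Bingham et al.\ \cite[Chapter 8]{BGT}. For its last assertion, see O'Brien
\cite{OBr}.

\begin{Thm}\label{Thm_classical}
Let $\zeta,\zeta_1,\zeta_2,\ldots$ be non-negative i.i.d.\ random variables with
$\PP(\zeta>0)>0$. Put $\Sigma_n:=\zeta_1+\cdots+\zeta_n$ and
$\psi(\lambda):=\EE(1-\ee^{-\lambda\zeta})$. For $\alpha\in(0,1]$, the following
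are equivalent:
\begin{itemize}
 \item[(i)] $\zeta\in\cA(\alpha)$;
 \item[(ii)] $\psi$ is regularly varying at zero with index $\alpha$;
 \item[(iii)] $\Sigma_n/c_n\distr S_\alpha$ for some $c_n>0$.
\end{itemize}
In this case $\psi(\lambda)\sim\Gamma(2-\alpha)\lambda\ell_\zeta(1/\lambda)$ as
$\lambda\downarrow0$, and $c_n$ is regularly varying with index $1/\alpha$. For
$\alpha=1$, one can choose $c_n$ with $n\ell_\zeta(c_n)=c_n$ for large $n$. If a
rescaled sequence $\Sigma_n/c_n$ converges in distribution to a positive random
variable, then the limit is a multiple of some $S_\alpha$. Finally,
$\zeta\in\cA(1)$ if and only if $\max_{i\leq n}\zeta_i/\Sigma_n\stoch0$.
\end{Thm}

The next statement is a special case of \cite[Section VIII.8, Lemma 3]{Fel}.

\begin{Thm}\label{Thm_Feller}
Let $\overline F$ be monotone and $x_n\to\infty$. Suppose that $n\overline F(x_nx)$
converges for all $x$ in a dense subset of $(0,\infty)$, and that the limit is
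finite and positive on some interval. Then $\overline F$ is regularly varying with
some index $\varrho\in\RR$, and the limit is $cx^\varrho$ with $c>0$.
\end{Thm}

We use Wiener's theorem in the following form. It follows from Rudin
\cite[Theorem 9.3]{Rud}, applied to the convolutions of the given measures with a
normal density. By that result the Fourier transform of $\varphi$ is supported in
$\{0\}$, so $\varphi$ is a bounded polynomial.

\begin{Thm}\label{Thm_Wiener}
Let $\varphi:\RR\to\RR$ be bounded and continuous. Suppose that $\varphi*\mu=0$ for
all $\mu$ in a family of finite signed measures whose Fourier transforms have no
common zero outside $\{0\}$. Then $\varphi$ is constant.
\end{Thm}

The last result is a special case of Karamata's Tauberian theorem
\cite[Section 1.7]{BGT}.

\begin{Thm}\label{Thm_Karamata}
Let $g:(0,\infty)\to[0,\infty)$ be bounded and measurable, and let $L\geq0$. Then
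$t\int_0^\infty\ee^{-ty}g(y)\,\dd y\to L$ as $t\to\infty$ if and only if
$x^{-1}\int_0^xg(y)\,\dd y\to L$ as $x\downarrow0$.
\end{Thm}

\section{Subsequential limits of ratios of power sums}\label{App_lemma}

We use two standard facts on sequences of subordinators, see
\cite[Chapter 15]{Kal}. First, if their values at time $1$ converge in distribution
in $[0,\infty]$ to a law which charges $(0,\infty)$, then their Laplace exponents
converge to that of a possibly killed subordinator, and their values converge at
every time $\tau$. Second, let $(\kappa,d,\Pi)$ be the triplet of a limit of
Laplace exponents, and let $\Pi(\{\varepsilon\})=0$. Then the jumps up to time
$\tau$ which exceed $\varepsilon$ converge to a Poisson process on
$(\varepsilon,\infty]$ with intensity $\tau(\Pi+\kappa\delta_\infty)$.
Independently of them, the remaining part converges to $d\tau$ plus the sum of the
points of a Poisson process on $(0,\varepsilon]$ with intensity $\tau\Pi$.

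\medskip
\noindent{\bf Proof of Lemma \ref{Lem_sub}.}
We pass to subsequences without changing the notation. For $k>1$, put
$y_j:=\rho_j^{1/(k-1)}$.

\smallskip
Case 1: $r\geq0\geq s$. The variables $A_j:=\ln(U(t_j)/\rho_j)$ and
$A'_j:=\ln(V(t_j))$ are independent, and $\PP(|A_j-A'_j|\leq K)\geq\varepsilon$ for
some $K,\varepsilon>0$ and all large $j$. Let
\[
 D_j:=\{x\in\RR:\PP(|A_j-x|\leq K)\geq\varepsilon/2\}.
\]
Then $\PP(A'_j\in D_j)\geq\varepsilon/2$. A subset of $D_j$ with mutual distances
larger than $2K$ has at most $2/\varepsilon$ points. So $D_j$ is covered by at most
$2/\varepsilon$ intervals $[x-2K,x+2K]$ with $x\in D_j$, and one of them contains
$A'_j$ with probability at least $\varepsilon^2/4$. Call its centre $\ln(c_j)$.

Along a subsequence, $U(t_j)/(\rho_jc_j)$ and $V(t_j)/c_j$ converge in $[0,\infty]$
to laws which charge $(0,\infty)$. This gives independent, possibly killed, limiting
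subordinators $X$ and $Y$. The limit of $R(t_j)/\rho_j$ does not charge $\infty$,
so $X$ is not killed and $Y_\tau>0$ almost surely. Division is continuous on
$[0,\infty)\times(0,\infty]$, and (A) follows.

\smallskip
Case 2: $k>1$, and $t_j\psi(1/y_j)$ is bounded along a subsequence. By concavity,
we may assume that $t_j\psi(\cdot/y_j)$ converges, with limiting triplet
$(\kappa,d,\Pi)$. We have $R(t_j\tau)/\rho_j=\sum x^k/\sum x$, where $x$ runs over
the jumps of $V/y_j$ up to time $t_j\tau$. Omitting the jumps $x\leq\varepsilon$
from the numerator changes this ratio by at most $\varepsilon^{k-1}$. If the
largest jump tends to infinity, then so does the ratio, because the number of jumps
above $\varepsilon$ and the sum of the others are tight. Letting $j\to\infty$ and
then $\varepsilon\downarrow0$, we obtain the limit described in (B). Here
$\Pi\ne0$, since $Q_1$ charges $(0,\infty)$.

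\smallskip
Case 3: $k>1$ and $t_j\psi(1/y_j)\to\infty$. Let $\pi_0>0$ be the mass which the
limit of $R(t_j)/\rho_j$ gives to $(0,\infty)$. Choose $L>0$ with $\ee^{-L}<\pi_0$,
and $c_j$ with $t_j\psi(1/c_j)=L$. By concavity, $c_j/y_j\to\infty$, and we may
assume that $t_j\psi(\cdot/c_j)$ converges, with limiting triplet $(\kappa,d,\Pi)$.
Put $\Lambda:=\kappa+\Pi((0,\infty))$.

Let $\varepsilon>0$, let $J$ be the largest jump of $V$ up to time $t_j\tau$, and
consider the event $\{J>\varepsilon c_j\}$. On this event $V(t_j\tau)/J$ is tight,
$U(t_j\tau)\geq J^k$, and $J^{k-1}/\rho_j\geq(\varepsilon c_j/y_j)^{k-1}\to\infty$.
So both $R(t_j\tau)/\rho_j$ and $U(t_j\tau)/(\rho_jc_j)$ tend to infinity in
probability there. Taking $\tau=1$ and letting $\varepsilon\downarrow0$, we get
$\pi_0\leq\ee^{-\Lambda}$, and hence $\Lambda<L$. Thus $\Pi$ is finite, and
$d\geq L-\Lambda>0$.

On the complementary event, $V(t_j\tau)/c_j$ is arbitrarily close to $d\tau$ with
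arbitrarily high probability, once $\varepsilon$ is small and $j$ is large.
Consequently, $R(t_j\tau)/\rho_j$ and $U(t_j\tau)/(\rho_jc_jd\tau)$ have the same
limits in distribution in $[0,\infty]$. For $\tau=1$, this shows that
$U(t_j)/(\rho_jc_j)$ converges to a law which charges $(0,\infty)$. So
$U(t_j\tau)/(\rho_jc_j)\distr X_\tau$ for a possibly killed subordinator $X$, and
$Q_\tau=X_\tau/(d\tau)$. If $X$ is not killed, then $\Lambda=0$, and hence
$V(t_j\tau)/c_j\stoch d\tau$. This gives (A).
\proofend

\end{document}
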